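\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Dd}{\mathbb{D}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Uu}{\mathbb{U}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Fe}{\mathcal{F}}
\newcommand{\zb}{\boldsymbol{z}}
\newcommand{\Ot}{\widetilde{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[Left deviations of the largest root of a Kac polynomial]{Precise left large deviations for the largest root of a complex Kac polynomial: a corrected statement and a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

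\begin{document}

\begin{abstract}
We study the probability that all the roots of a complex Gaussian Kac polynomial of degree $n$ have modulus at most $y$, for fixed $y\in(0,1)$. The asymptotic formula stated by Y.~Barhoumi-Andr\'eani (arXiv:1706.07516) is false for every such $y$, as Jensen's inequality shows. We give a short proof of a corrected formula, with relative error $o(1/n)$. Its leading term is $y^{n(n+1)}\prod_{k=1}^n\big(1+\frac{n+1-k}{k}\,y^{2k}\big)^{-1}$.
\end{abstract}

\maketitle

\section{Introduction}

Let $G_0,\dots,G_n$ be independent standard complex Gaussian variables, and set
\begin{align*}
P(z):=\sum_{k=0}^n G_kz^k=G_n\prod_{k=1}^n(z-Z_k),\qquad \rho_n:=\max_{1\leq k\leq n}|Z_k|.
\end{align*}
Most roots of the Kac polynomial $P$ lie close to the unit circle $\Uu$, and their empirical measure satisfies a large deviation principle at speed $n^2$ (see \cite{ZZ,BZ}). The largest modulus $\rho_n$, on the other hand, remains random in the limit.

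\begin{theorem}[Butez \cite{Butez}, using Peres--Vir\'ag \cite{PV}]\label{Thm:Butez}
For $y>1$, the probability $\Pp(\rho_n\leq y)$ tends to $\prod_{k\geq1}(1-y^{-2k})$ as $n\to\infty$.
\end{theorem}

For $y\in(0,1)$ the event $\{\rho_n\leq y\}$ is rare. The main theorem of Barhoumi-Andr\'eani \cite[Theorem 1.3]{BA} asserts that
\begin{align}\label{Eq:Claim}
\Pp(\rho_n\leq y)=\frac{y^{n(n+1)}}{n^{n+1}}\Big(\Fe(y)+O_y\Big(\frac1n\Big)\Big),
\end{align}
where
\begin{align}\label{Eq:Series}
\Fe(y):=\sum_{k\geq0}\frac{(-1)^{k(k+1)/2}}{k!\,(k+1)!}\int_{\Uu^k}\prod_{j,l=1}^k\frac1{1-y^2u_j\overline{u_l}}\,\prod_{j=1}^k\frac{du_j}{2i\pi u_j}.
\end{align}
\emph{This assertion is false, so it cannot be proved as stated.} The following bounds take only a few lines.

\begin{theorem}[Left large deviations]\label{Thm:Bounds}
For all $y\in(0,1)$ and $n\geq1$,
\begin{align}\label{Eq:Bounds}
(1-y^2)^{n+1}\,y^{n(n+1)}\leq\Pp(\rho_n\leq y)\leq y^{n(n+1)}.
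\end{align}
For every $y\in(0,1)$, the series \eqref{Eq:Series} diverges, and \eqref{Eq:Claim} fails whatever number is put in place of $\Fe(y)$.
\end{theorem}

Our main result replaces \eqref{Eq:Claim}. It covers the same range of $y$, and its error term is smaller than the $O_y(1/n)$ of \eqref{Eq:Claim}.

\begin{theorem}[Precise left large deviations]\label{Thm:Main}
Fix $y\in(0,1)$. For $1\leq k\leq n$, set
\begin{align*}
v_k:=\frac{n+1-k}{k}\,y^{2k},\qquad t_k:=\frac{v_k}{1+v_k},\qquad\text{and let}\qquad
\kappa_n:=\sum_{k=1}^nt_k^2+\sum_{\substack{j,k\geq1\\ j+k\leq n}}t_jt_kt_{j+k}.
\end{align*}
Then, as $n\to\infty$, with an absolute constant $C$,
\begin{align}\label{Eq:Main}
\Pp(\rho_n\leq y)=\frac{y^{n(n+1)}}{\prod_{k=1}^n(1+v_k)}\bigg(1+\frac{\kappa_n}{2(n+1)}+O_y\Big(\frac{(\log n)^C}{n^{3/2}}\Big)\bigg).
\end{align}
Moreover, $\kappa_n=O_y((\log n)^2)$ and
\begin{align}\label{Eq:Size}
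\log\prod_{k=1}^n(1+v_k)=\frac{(\log n)^2}{4\log(1/y)}+O_y(\log n\,\log\log n).
\end{align}
\end{theorem}

We know of no earlier correction of \eqref{Eq:Claim}. From \cite{BA} we keep the first step, which we reprove: the probability is a negative moment of the squared $L^2$ norm of the characteristic polynomial of a truncated unitary matrix. That paper then expands in positive moments. We pass instead to the logarithm of the polynomial. Its coefficients are nearly independent Gaussian variables, so the product in \eqref{Eq:Main} is just a Gaussian integral. The proof needs no formula for products of characteristic polynomials, no series of multiple integrals and no Fredholm determinant, and it does not use Theorem \ref{Thm:Butez}.

The Gaussian approximation rests on one estimate, Proposition \ref{Prop:Fourier}, which we prove in full. Its proof adapts two ideas from the theory of Haar unitary matrices. One is the computation of moments of traces by Schur functions, due to Diaconis and Shahshahani \cite{DS} (see also \cite{DE}). The other is to multiply a Toeplitz matrix by triangular factors and pass to the inverse, as in the proofs of the Geronimo--Case--Borodin--Okounkov identity by Basor, B\"ottcher and Widom \cite{BasorWidom,BottcherWidom}. The closest results we know are those of Johansson and Lambert \cite{JL} on the Gaussian approximation of traces without truncation, and of Ehrhardt and Rider \cite{ER} on Szeg\H{o}-type theorems for radial determinantal processes.

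Section \ref{Sec:Fluct} describes the truncated ensemble and states the estimate. Section \ref{Sec:LD} proves Theorems \ref{Thm:Bounds} and \ref{Thm:Main}, and Section \ref{Sec:Conclusion} says what is left open. The estimate is proved in the annex, Section \ref{Sec:Annex}.

\section*{Notations and standard facts}

Throughout, $N:=n+1$. We write $\Dd$ for the closed unit disk, $dz$ for Lebesgue measure on $\Cc$ and $|\cdot|$ for the Euclidean norm. A complex Gaussian variable $\zeta$ of variance $v$ has density $e^{-|z|^2/v}/(\pi v)$, and is standard if $v=1$. It satisfies
\begin{align}\label{Eq:Gauss}
\Ee\,e^{2i\Re(a\zeta)}=e^{-v|a|^2}\quad(a\in\Cc),\qquad \Ee\,e^{-|\zeta|^2}=\frac1{1+v}.
\end{align}
The entries of a matrix $M$ are written $M[j,k]$, and $M_r$ is its upper left $r\times r$ block. We use the orthogonality of monomials and Andr\'eief's identity, for bounded functions $a_j,b_j$:
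\begin{gather}
\int_\Dd z^{j-1}\,\overline z^{\,k-1}\,\frac{dz}\pi=\frac{\delta_{jk}}k\qquad(j,k\geq1),\label{Eq:Monomials}\\
\int_{\Dd^n}\det\big(a_j(z_k)\big)\det\big(b_j(z_k)\big)\frac{d\zb}{\pi^n}=n!\,\det\Big(\int_\Dd a_jb_k\,\frac{dz}\pi\Big)_{1\leq j,k\leq n}.\label{Eq:Andreief}
\end{gather}

For $\zb=(z_1,\dots,z_n)$, let $\Delta:=\prod_{j<k}(z_j-z_k)$, let $e_k$ be the elementary symmetric polynomials, and let $p_k:=\sum_jz_j^k$. For a partition $\lambda$ with at most $n$ parts, $p_\lambda:=\prod_{j:\lambda_j>0}p_{\lambda_j}$, and $s_\lambda:=\det(z_k^{\lambda_j+n-j})/\Delta$ is the Schur polynomial. In particular $e_k=s_{(1^k)}$. For the scalar product on symmetric functions in which the $s_\lambda$ form an orthonormal basis, one has \cite[I.4]{Macdonald}
\begin{align}\label{Eq:Hall}
\langle p_\lambda,p_\mu\rangle=\delta_{\lambda\mu}\prod_{k\geq1}k^{m_k}\,m_k!,
\end{align}
where $m_k$ counts the parts of $\lambda$ equal to $k$.

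\section{Fluctuations of the truncated ensemble}\label{Sec:Fluct}

\subsection{Reminders on truncated unitary matrices}

Consider on $\Dd^n$ the measure
\begin{align*}
\Pp_n(d\zb):=|\Delta(\zb)|^2\,\frac{d\zb}{\pi^n},
\end{align*}
and write $\Ee_n$ for the corresponding integral. By \eqref{Eq:Monomials} and \eqref{Eq:Andreief}, for partitions with at most $n$ parts,
\begin{align}\label{Eq:Schur}
\Ee_n(s_\lambda\overline{s_\mu})=\delta_{\lambda\mu}\prod_{j=1}^n\frac{N-j}{N-j+\lambda_j}.
\end{align}
The empty partition shows that $\Pp_n$ is a probability measure. It is the law of the eigenvalues of the upper left $n\times n$ block of a Haar unitary matrix of size $N$ \cite{ZS}, although we shall not need this fact.

\subsection{The distribution of the power sums}

For a polynomial $f(z)=\sum_{k=1}^mf_kz^k$, define
\begin{align*}
\varphi_n(f):=\Ee_n\exp\Big(2i\Re\sum_{k=1}^mf_kp_k\Big)=\Ee_n\prod_{j=1}^ne^{if(z_j)+i\overline{f(z_j)}}.
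\end{align*}
For fixed $\lambda$ and $\mu$, the right side of \eqref{Eq:Schur} tends to $\delta_{\lambda\mu}$ as $n\to\infty$. Hence $\Ee_n(p_\lambda\overline{p_\mu})$ tends to \eqref{Eq:Hall}. These limits are the mixed moments of independent complex Gaussian variables of variances $1,2,3,\dots$ By the method of moments, for every fixed $f$,
\begin{align}\label{Eq:CLT}
\lim_{n\to\infty}\varphi_n(f)=\exp\Big(-\sum_{k=1}^mk|f_k|^2\Big).
\end{align}
We need a version with a relative error, uniform in $f$. It is proved in Section \ref{Sec:Annex}.

\begin{proposition}\label{Prop:Fourier}
Let $\beta:=1+\sum_{k=1}^mk|f_k|$. If $n$ exceeds an absolute constant, $1\leq m\leq N^{1/4}$ and $\beta\leq N^{2/3}$, then
\begin{align*}
\varphi_n(f)=\exp\bigg(-\sum_{k=1}^mk\Big(1-\frac kN\Big)|f_k|^2+O\Big(\frac{m\beta^3}{N^2}\Big)\bigg),
\end{align*}
with an absolute implied constant.
\end{proposition}

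\section{Large deviations and their precise form}\label{Sec:LD}

\subsection{The law of the roots}

For $y\in(0,1)$ and $\zb\in\Dd^n$, set
\begin{align*}
\eta:=\sum_{k=0}^ny^{2k}|e_k(\zb)|^2=\int_0^1\prod_{j=1}^n\big|1-yz_je^{2i\pi\theta}\big|^2\,d\theta,
\end{align*}
the two expressions being equal by Parseval's identity.

\begin{lemma}\label{Lem:Exact}
One has $\Pp(\rho_n\leq y)=y^{n(n+1)}\,\Ee_n(\eta^{-N})$.
\end{lemma}

\begin{proof}
Conditioning on $G_n$, we see that $w:=(G_{n-k}/G_n)_{1\leq k\leq n}$ has density
\begin{align*}
\int_\Cc|a|^{2n}e^{-|a|^2(1+|w|^2)}\frac{da}{\pi^{n+1}}=\frac{n!}{\pi^n}\,(1+|w|^2)^{-N}.
\end{align*}
Write the roots as $yz_1,\dots,yz_n$. The map $\zb\mapsto w=((-y)^ke_k(\zb))_{1\leq k\leq n}$ sends $\Dd^n$ onto the set where $\rho_n\leq y$. It is $n!$-to-one outside a null set, its real Jacobian is $y^{n(n+1)}|\Delta(\zb)|^2$, and $1+|w|^2=\eta$.
\end{proof}

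\subsection{Large deviations}

\begin{proof}[Proof of Theorem \ref{Thm:Bounds}]
The upper bound follows from Lemma \ref{Lem:Exact} and $\eta\geq1$. By \eqref{Eq:Schur} we have $\Ee_n|e_k|^2\leq1$, so $\Ee_n\eta\leq(1-y^2)^{-1}$. Jensen's inequality gives $\Ee_n(\eta^{-N})\geq(1-y^2)^N$, which is the lower bound. Therefore
\begin{align*}
\frac{n^{n+1}}{y^{n(n+1)}}\,\Pp(\rho_n\leq y)\geq\big(n(1-y^2)\big)^{n+1}\longrightarrow\infty,
\end{align*}
whereas \eqref{Eq:Claim} would make the left side bounded.

The $k$-th integrand in \eqref{Eq:Series} equals $\exp\big(\sum_{r\geq1}y^{2r}|u_1^r+\dots+u_k^r|^2/r\big)$, which is positive. The set where $|\arg u_j|\leq\pi/3$ for all $j$ has measure $3^{-k}$, and on it $|u_1+\dots+u_k|\geq k/2$. So the $k$-th term has modulus at least $3^{-k}e^{y^2k^2/4}/(k!\,(k+1)!)$, which tends to infinity.
\end{proof}

\begin{remark}
The argument of \cite[\S3.3]{BA} breaks down in at least two places. Asymptotics obtained for fixed $k$ are summed over all $k$. Then, in the last display of the proof, $\eta$ is replaced by $y^{-2n}\eta$, which multiplies the bound on the remainder by $y^{2n(n+1)}$. Note also that the density in \cite[(13)]{BA} has total mass $n!$ on $\Cc^n$. This is why Lemma \ref{Lem:Exact} differs from its counterpart there by a factor $n!$.
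\end{remark}

\subsection{Gaussian approximation}

From here to the end of Section \ref{Sec:LD}, $y\in(0,1)$ is fixed and $n$ is large. Put
\begin{align*}
L:=\log N,\qquad m:=\lceil L^2\rceil,\qquad \Pi:=\prod_{k=1}^m\frac1{1+v_k}.
\end{align*}
We write $\Ot(a)$ for $O_y(aL^C)$ with some absolute constant $C$. We call a quantity \emph{negligible} if it is $O_y(e^{-cL^4})$ for some absolute $c>0$. Since $\Pi\geq N^{-m}\geq e^{-2L^3}$, a negligible quantity is $O_y(\Pi/N^2)$. Define
\begin{align*}
h_k:=-\frac{y^kp_k(\zb)}k\quad(k\geq1),\qquad x:=\sqrt N\,(h_1,\dots,h_m).
\end{align*}
Let $\zeta=(\zeta_1,\dots,\zeta_m)$ have independent complex Gaussian coordinates of variances $v_1,\dots,v_m$. By \eqref{Eq:Gauss}, $\Ee\,e^{-|\zeta|^2}=\Pi$.

\begin{lemma}\label{Lem:Transfer}
Uniformly over the monomials $F$ of degree at most $6$ in the $m$ coordinates and their conjugates,
\begin{align*}
\Ee_n\big(F(x)e^{-|x|^2}\big)-\Ee\big(F(\zeta)e^{-|\zeta|^2}\big)=\Ot(\Pi/N^2).
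\end{align*}
\end{lemma}

\begin{proof}
Let $\xi$ be a vector of $m$ independent standard complex Gaussian variables. By \eqref{Eq:Gauss} and integration by parts, for all $a\in\Cc^m$,
\begin{align*}
F(a)e^{-|a|^2}=\Ee\Big(H(\xi)\,e^{2i\Re\sum_k\xi_ka_k}\Big),\qquad H(\xi):=e^{|\xi|^2}F(i\partial_\xi,i\partial_{\overline\xi})\,e^{-|\xi|^2}.
\end{align*}
Here $H(\xi)=O((1+|\xi|)^6)$ with an absolute constant. By Fubini's theorem, the difference in the lemma equals
\begin{align}\label{Eq:Difference}
\Ee\Big(H(\xi)\big(\varphi_n(f)-e^{-V}\big)\Big),
\end{align}
where
\begin{align*}
f_k:=-\frac{\sqrt N\,y^k\xi_k}k,\qquad V:=\sum_{k=1}^mv_k|\xi_k|^2=\sum_{k=1}^mk\Big(1-\frac kN\Big)|f_k|^2.
\end{align*}
The event $|\xi|>L^2$ contributes $O(2^me^{-L^4/4})$ to \eqref{Eq:Difference}, because $|\varphi_n|\leq1$ and $\Ee\,e^{|\xi|^2/2}=2^m$. This is negligible.

Suppose that $|\xi|\leq L^2$. Then $V\leq NL^4$, and the Cauchy--Schwarz inequality gives $\beta\leq1+m\sqrt{2V}=\Ot(\sqrt N)$. So Proposition \ref{Prop:Fourier} applies, and its error term is $\Ot(N^{-1/2})=o(1)$. Hence
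\begin{align*}
H(\xi)\big(\varphi_n(f)-e^{-V}\big)=\Ot(N^{-2})\,(1+V)^{3/2}e^{-V}.
\end{align*}
This is negligible if $V>L^4$, and is $\Ot(N^{-2})e^{-V}$ otherwise. Since $\Ee\,e^{-V}=\Pi$, the lemma follows.
\end{proof}

\subsection{Precise large deviations}

\begin{proof}[Proof of Theorem \ref{Thm:Main}]
All integrals below are over $\theta\in[0,1]$. Expanding the logarithm of the product in the definition of $\eta$, we get
\begin{align*}
\eta=\int e^u,\qquad u(\theta):=2\Re\sum_{k\geq1}h_ke^{2i\pi k\theta}.
\end{align*}
Set $U(\theta):=2\Re\sum_{k=1}^mx_ke^{2i\pi k\theta}$, so that $\int U=0$ and $\int U^2=2|x|^2$. Since $|h_k|\leq ny^k$, we have $u=U/\sqrt N+O_y(N^{-3})$, uniformly in $\theta$ and $\zb$. Define
\begin{align*}
A:=\frac16\int U^3,\qquad B:=\frac1{24}\int U^4-\frac{|x|^4}2,\qquad W(x):=1-\frac A{\sqrt N}+\frac1N\Big(\frac{A^2}2-B\Big).
\end{align*}
Then $W$ is a polynomial of degree at most $6$ in $x,\overline x$, and the moduli of its coefficients sum to $\Ot(1)$.

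\medskip
\noindent\textbf{Main contribution.} Suppose that $\max_k|x_k|\leq L^2$. Then $\sup|U|=\Ot(1)$, and Taylor's formula gives
\begin{align*}
N\log\eta=|x|^2+\frac A{\sqrt N}+\frac BN+\Ot(N^{-3/2}).
\end{align*}
Therefore
\begin{align}\label{Eq:Taylor}
\eta^{-N}=\big(W(x)+\Ot(N^{-3/2})\big)\,e^{-|x|^2}.
\end{align}

\medskip
\noindent\textbf{Remainder.} Let $u_+:=\max(u,0)$. We have $e^u\geq1+u+u_+^2/2$ and $\int u=0$. As $h_k$ is a Fourier coefficient of $u$, we also have $|h_k|\leq\int|u|=2\int u_+$. So, for every $k$,
\begin{align*}
\eta\geq1+\frac12\Big(\int u_+\Big)^2\geq1+\frac{|h_k|^2}8.
\end{align*}
If $\max_k|x_k|>L^2$, then $\eta^{-N}\leq(1+L^4/(8N))^{-N}$ is negligible, and so is $W(x)e^{-|x|^2}$. Thus \eqref{Eq:Taylor} holds on all of $\Dd^n$, up to a negligible additive term.

\medskip
\noindent\textbf{The Gaussian integral.} Take expectations in \eqref{Eq:Taylor}. Apply Lemma \ref{Lem:Transfer} to the monomials of $W$, and to $F=1$ for the error term. This gives
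\begin{align}\label{Eq:Reduced}
\Ee_n(\eta^{-N})=\Ee\big(W(\zeta)e^{-|\zeta|^2}\big)+\Ot(\Pi N^{-3/2})=\Pi\,\big(\Ee'W+\Ot(N^{-3/2})\big),
\end{align}
where under $\Ee'$ the $x_k$ are independent complex Gaussian variables of variances $t_k$.

Under $\Ee'$, the process $U$ is real, centred, Gaussian and stationary, with covariance $\Gamma(\theta)=2\sum_{k\leq m}t_k\cos(2\pi k\theta)$. Put $S:=\sum_{k\leq m}t_k$. We have $\Ee'A=0$ by symmetry, and Wick's formula gives
\begin{align*}
\Ee'A^2&=\frac1{36}\int\big(6\,\Gamma^3+9\,\Gamma(0)^2\,\Gamma\big)=\sum_{\substack{j,k\geq1\\ j+k\leq m}}t_jt_kt_{j+k},\\
\Ee'B&=\frac{3(2S)^2}{24}-\frac12\Big(S^2+\sum_{k\leq m}t_k^2\Big)=-\frac12\sum_{k\leq m}t_k^2.
\end{align*}
Since $\sum_{m<k\leq n}v_k=O_y(N^{-3})$, we may replace $m$ by $n$ in these sums and in $\Pi$, within the error of \eqref{Eq:Reduced}. Then $\Ee'W$ becomes $1+\kappa_n/(2N)$, and Lemma \ref{Lem:Exact} yields \eqref{Eq:Main}.

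It remains to check the sizes. We have $t_k\leq\min(1,Ny^{2k})$, so $\sum_kt_k=O_y(L)$ and $\kappa_n=O_y(L^2)$. Let $\alpha:=2\log(1/y)$. For $k\leq L/\alpha$ we have $Ny^{2k}/(2k)\leq1+v_k\leq2Ny^{2k}$, hence $\log(1+v_k)=L-\alpha k+O_y(\log L)$. The other values of $k$ contribute $O_y(1)$ in total. Summing over $k$ gives \eqref{Eq:Size}.
\end{proof}

\section{Conclusion and perspectives}\label{Sec:Conclusion}

The factor $y^{n(n+1)}$ in \eqref{Eq:Claim} is correct, and \eqref{Eq:Bounds} confirms the rate $\log(1/y)$ at speed $n^2$ given in \cite{BA}. The next factor, however, decays only like the exponential of a multiple of $-(\log n)^2$, and not like $n^{-(n+1)}$.

Theorem \ref{Thm:Main} is proved for fixed $y$. It does not cover the transition regime $y=e^{-s/n}$, $s>0$, about which \cite[\S4]{BA} asks. In that regime a number of order $n$ of the $v_k$ stay bounded away from zero, which is outside the range of Proposition \ref{Prop:Fourier}.

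\section{Annex: The characteristic function of the power sums}\label{Sec:Annex}

We prove Proposition \ref{Prop:Fourier}. All implied constants are absolute. Fix $f$, write $\varphi_r:=\varphi_r(f)$, and put $\tau:=\sum_kk^2|f_k|^2\leq\beta^2$. It is enough to show that
\begin{align}\label{Eq:Ratio}
\varphi_r=\varphi_{r-1}\exp\bigg(-\frac\tau{r(r+1)}+O\Big(\frac{m\beta^3}{r^3}\Big)\bigg)\qquad\text{for all }r\geq N.
\end{align}
Indeed, iterating \eqref{Eq:Ratio} and using \eqref{Eq:CLT} for this fixed $f$ gives
\begin{align*}
\exp\Big(-\sum_kk|f_k|^2\Big)=\varphi_n\exp\bigg(-\frac\tau N+O\Big(\frac{m\beta^3}{N^2}\Big)\bigg),
\end{align*}
which is the proposition.

\medskip
\noindent\textbf{A determinant.} For a smooth function $a$ on $\Uu$ with Fourier coefficients $\widehat a(d)$, let $T(a):=(\widehat a(j-k))_{j,k\geq1}$. This matrix acts on $\ell^2$ with norm at most $\sup|a|$. One has $T(a)T(b)=T(ab)$ when $T(a)$ is upper triangular or $T(b)$ is lower triangular. The matrices $T(e^{\pm if})$ are lower triangular, the matrices $T(e^{\pm i\overline f})$ are upper triangular, and all four have unit diagonal. Let $\Lambda:=\operatorname{diag}(1,2,3,\dots)$. Its domain $\{\gamma:\Lambda\gamma\in\ell^2\}$ is preserved by every $T(a)$, because $\Lambda T(a)-T(a)\Lambda=T(z\partial_za)$ is bounded.

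Expanding in powers of $z$ and $\overline z$ and using \eqref{Eq:Monomials}, we find
\begin{align*}
\int_\Dd\overline z^{\,j-1}e^{i\overline{f(z)}}\,z^{k-1}e^{if(z)}\,\frac{dz}\pi=M[j,k],\qquad M:=T(e^{i\overline f})\,\Lambda^{-1}\,T(e^{if}).
\end{align*}
By \eqref{Eq:Andreief}, $\varphi_r=r!\det M_r$. Multiplying $M$ by a unit lower triangular matrix on the left and a unit upper triangular matrix on the right does not change these minors. Hence
\begin{align}\label{Eq:Det}
\varphi_r=r!\,\det K_r,\qquad K:=T(e^{-if})\,T(e^{i\overline f})\,\Lambda^{-1}\,T(e^{if})\,T(e^{-i\overline f}).
\end{align}

\medskip
\noindent\textbf{The inverse matrix.} Let $b:=e^{i\overline f-if}$ and $c:=1/b$, and set
\begin{align*}
J:=T(e^{i\overline f})\,T(e^{-if})\,\Lambda\,T(e^{-i\overline f})\,T(e^{if})=T(b)\,\Lambda\,T(c).
\end{align*}
Then $KJ=I$ on the domain of $\Lambda$, and $J[j,k]=\sum_{d\geq1}\widehat b(j-d)\,d\,\widehat c(d-k)$. The same sum taken over all $d\in\Zz$ is the $j$-th Fourier coefficient of
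\begin{align*}
b\cdot z\partial_z(z^kc)=z^k(k+ig),\qquad g:=2\Re\big(zf'(z)\big).
\end{align*}
Subtracting the terms with $d\leq0$, we obtain
\begin{align}\label{Eq:Inverse}
J=\Lambda+iT(g)+R,\qquad R[j,k]:=\sum_{d\geq1}d\;\widehat b(j+d)\,\widehat c(-d-k).
\end{align}

On $\Uu$ we have $\overline f=\sum_k\overline{f_k}z^{-k}$. So $b$ and $c$ extend holomorphically to $\Cc\setminus\{0\}$, with modulus at most $e^{4\beta}$ on the circles $|z|=e^{\pm1/m}$. Cauchy's estimate gives $|\widehat b(d)|,|\widehat c(d)|\leq e^{4\beta-|d|/m}$, whence
\begin{align*}
|R[j,k]|\leq m^2e^{8\beta-(j+k)/m}.
\end{align*}
Fix $r\geq N$. The block $j,k\geq r$ of $R$ has Hilbert--Schmidt norm at most $2m^3e^{8\beta-2r/m}$. This is $O(r^{-2})$, since $\beta\leq r^{2/3}$ and $m\leq r^{1/4}$. Let $X$ be the block $j,k\geq r$ of $(iT(g)+R)\Lambda^{-1}$. In operator norm,
\begin{align}\label{Eq:X}
X=X_0+O(r^{-3}),\qquad X_0[j,k]:=\frac{i\,\widehat g(j-k)}k,\qquad\|X_0\|\leq\frac{2\beta}r.
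\end{align}
In particular, $\|X\|\leq1/2$ once $n$ exceeds an absolute constant.

\medskip
\noindent\textbf{Two consecutive minors.} Let $\delta_r$ be the $r$-th basis vector, and let $\gamma:=\Lambda^{-1}(I+X)^{-1}\delta_r$, extended by zero to the indices below $r$. This vector lies in the domain of $\Lambda$. By \eqref{Eq:Inverse}, $\omega:=J\gamma$ agrees with $\delta_r$ at all indices $j\geq r$. The first $r$ rows of the identity $K\omega=\gamma$ therefore read
\begin{align*}
K_r\,(\omega_1,\dots,\omega_{r-1},1)^{\mathsf T}=(0,\dots,0,\gamma_r)^{\mathsf T}.
\end{align*}
The left side is the last column of $K_r$ plus a combination of the other columns. Hence $\det K_r=\gamma_r\det K_{r-1}$, and \eqref{Eq:Det} gives
\begin{align*}
\varphi_r=\varphi_{r-1}\cdot(I+X)^{-1}[r,r].
\end{align*}
Now $\widehat g(0)=0$ and $\widehat g(k)=\overline{\widehat g(-k)}=kf_k$ for $1\leq k\leq m$, and the other coefficients of $g$ vanish. By \eqref{Eq:X} and the Neumann series,
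\begin{align*}
(I+X)^{-1}[r,r]&=1-X_0[r,r]+X_0^2[r,r]+O\Big(\frac{\beta^3}{r^3}\Big)\\
&=1-\sum_{k=1}^m\frac{k^2|f_k|^2}{r(r+k)}+O\Big(\frac{\beta^3}{r^3}\Big)
=1-\frac\tau{r(r+1)}+O\Big(\frac{m\beta^3}{r^3}\Big).
\end{align*}
This number is $1+O(\beta^2/r^2)$, and $\beta/r\leq N^{-1/3}$. Taking its logarithm thus adds an error $O(\beta^4/r^4)=O(\beta^3/r^3)$. This proves \eqref{Eq:Ratio}. \qed

\end{document}
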